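# A Short Proof That Large Circulant Embeddings Are Positive Definite for Summable Covariances With Positive Spectral Density

Claude

*Autonomous unpublished manuscript*

Wood and Chan (1994) showed that circulant embedding simulates a stationary Gaussian process exactly on a rectangular grid in $[0,1]^d$, provided that the covariances on the lattice are absolutely summable, their spectral density is strictly positive, and the embedding is large in every direction. The substance of the theorem is that the embedding matrix is then positive definite. The usual proof checks that the matrix is block circulant, diagonalizes it, and estimates its eigenvalues. This note replaces those steps with one chain of inequalities for the quadratic form, based on a finite geometric sum and $2|xy|\le x^2+y^2$. Circulant structure is never used, so the dimension, the parity of the embedding, and the symmetries of the covariance require no case distinctions.

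**Key Words:** Aliasing; Exact simulation; Gaussian process; Quadratic form.

## 1. INTRODUCTION

Let $\gamma$ be the covariance function of a real, zero mean, stationary Gaussian process on $\mathbf R^d$, to be simulated at the points

$$
\left(\frac{j[1]}{n[1]},\ldots,\frac{j[d]}{n[d]}\right),\qquad j[l]\in\{0,\ldots,n[l]-1\}. \tag{1.1}
$$

Circulant embedding (Davies and Harte 1987; Dietrich and Newsam 1993; Wood and Chan 1994) places the covariance matrix of these values inside a larger matrix $C$ suited to the fast Fourier transform. The method is exact when $C$ is nonnegative definite. The main theorem of Wood and Chan, their Proposition 2, states that all sufficiently large embeddings are positive definite if the lattice covariances are absolutely summable and have a strictly positive spectral density.

The earlier proofs known to us all go through the eigenvalues of $C$. For $d=1$, $C$ is Strang's preconditioner, and the argument is familiar in numerical linear algebra; see Chan and Strang (1989) and Chan (1989). The most compact version we know for general $d$ is that of Graham, Kuo, Nuyens, Scheichl, and Sloan (2018, proposition 2.1 and lemma 2.4), who assume that $\gamma$ is even in each coordinate separately. For general $\gamma$ the argument has five steps:

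1. Check that $C$ is block circulant. For $d\ge2$ this requires a parity restriction or a change to some entries.
2. Show that the Fourier vectors are eigenvectors of $C$.
3. Show that they form a basis.
4. Reindex each eigenvalue as a partial sum of the spectral density, according to the convention chosen in Step 1.
5. Let the omitted tail tend to zero.

Other existence results address different questions. Dietrich and Newsam (1997) treated convex, decreasing, nonnegative covariances on the line, and Bachmayr, Graham, Nguyen, and Scheichl (2020) bounded the size of smoothly truncated Matérn embeddings.

The proof given here dispenses with Steps 1, 2, and 4, and retains from Step 3 only a geometric sum. In their place it uses one observation: $C$ arises from the wrapped covariance by deleting terms at distant lags, and each such lag occurs once in each row and column. The eigenvalue proof is already short, and when $d=1$ the two have about the same length. The gain is that the full theorem needs no preliminary lemma, no spectral theory, and no cases. The proof even covers the matrices for which Step 1 fails.

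The ingredients are not new. Bounding a Toeplitz form by the minimum of its spectral density is classical (Grenander and Szegő 1958). The wrapped covariance appears in Gray (2006), Guinness and Fuentes (2017), and Guinness (2019), where it approximates the true covariance; the last of these also bounds the error by tail sums. The estimate by row and column sums is Schur's test. A lower bound of the form "minimum of the density less a tail" is implicit in Wood and Chan's proof and explicit in Graham et al. (2018). Our contribution is to combine these ideas so that the structure of $C$ need not be examined.

Section 2 explains the idea on the line, and Section 3 states the results. Section 4 deduces that the simulation is exact. The proofs are in Section 5.

## 2. THE ONE-DIMENSIONAL CASE

Write $a(h)=\gamma(h/n)$ and arrange the indices $0,\ldots,m-1$ on a circle. One can travel from $k$ to $j$ by any lag $h\equiv j-k \pmod m$. The wrapped covariance matrix counts every such route:

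$$
P_{jk}=\sum_{h\equiv j-k}a(h).
$$

The embedding matrix $C$ counts only a shortest route.

Suppose that $\sum_h|a(h)|<\infty$ and $\sum_h a(h)\exp(-2\pi iht)\ge\eta>0$ for all $t$. Then $x^TPx$ is an average of squares weighted by this density, and is at least $\eta\|x\|^2$ for every $m$. In passing from $P$ to $C$, only lags with $|h|\ge m/2$ are lost. Each is lost at most once in each row and column, so it costs at most $|a(h)|\,\|x\|^2$. For large $m$ the total cost is less than $\eta\|x\|^2$.

Section 5 carries out this calculation, which is the same in every dimension.

## 3. MAIN RESULTS

Let $n,m\in\mathbf Z^d$ have positive components. Division of vectors is componentwise, and $h\equiv h'$ means that $m[l]$ divides $h[l]-h'[l]$ for every $l$. Put

$$
I(m)=\{j\in\mathbf Z^d:0\le j[l]<m[l],\ 1\le l\le d\},\qquad \overline m=\prod_l m[l].
$$

With $e(s)=\exp(2\pi is)$, define

$$
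a(h)=\gamma(h/n),\qquad f(t)=\sum_{h\in\mathbf Z^d}a(h)\,e(-h^Tt).
$$

The spectral density of Wood and Chan is $(2\pi)^{-d}f$.

For $j,k\in I(m)$, let $\delta(j,k)$ be obtained from $j-k$ by subtracting $m[l]$ from each component greater than $m[l]/2$ and adding $m[l]$ to each component less than $-m[l]/2$. Thus

$$
\delta(j,k)\equiv j-k,\qquad |\delta(j,k)[l]|\le m[l]/2\quad\text{for all } l. \tag{3.1}
$$

Call a lag $h\in\mathbf Z^d$ *far* if $|h[l]|\ge m[l]/2$ for some $l$. An *embedding matrix* is a symmetric matrix $C$, indexed by $I(m)$, with

$$
C_{jk}=a(\delta(j,k)),\quad\text{except that } C_{jk} \text{ may be replaced by } 0 \text{ when } \delta(j,k) \text{ is far}. \tag{3.2}
$$

This includes every matrix constructed in (3.8)–(3.11) of Wood and Chan. Their two options are:

(a) Replace no entries, and take $m[l]$ odd whenever $\gamma$ is not even in coordinate $l$.

(b) Replace all the entries that (3.2) permits.

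**Proposition 1.** *Suppose that $\sum_h|a(h)|<\infty$ and that $f>0$ on $[0,1]^d$. Put*

$$
\eta=\min_{t\in[0,1]^d} f(t),\qquad \tau(m)=\sum_{h\ \mathrm{far}}|a(h)|.
$$

*Then every embedding matrix $C$ and every real vector $x$ satisfy*

$$
x^TCx\ \ge\ \{\eta-\tau(m)\}\,\|x\|^2. \tag{3.3}
$$

*In particular, there is an integer $u_0=u_0(n,\gamma)$ such that $C$ is positive definite whenever $\min_l m[l]\ge u_0$.*

The last sentence contains Wood and Chan's theorem, and it holds even if neither option is followed. For example, let $d=2$ and $a(h)=2^{-|h[1]|-|h[1]-h[2]|}$. The hypotheses hold, because

$$
f(t)=\phi(t[1]+t[2])\,\phi(t[2]),\qquad \phi(s)=3/(5-4\cos2\pi s).
$$

Take $m[1]=2p$ and $m[2]\ge3$, and replace no entries. The congruent lags $(p,1)$ and $(-p,1)$ then give unequal entries. Hence $C$ is not block circulant and the Fourier vectors do not diagonalize it, but Proposition 1 still applies.

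Diagonalization is needed only to compute a realization. For completeness we record the standard facts involved, which are Propositions 1 and 3 of Wood and Chan in matrix form. They play no part in the proof of Proposition 1 above.

For $r\in I(m)$, let $r'\in I(m)$ be the index with $r'\equiv-r$, and let $J$ be the permutation matrix of $r\mapsto r'$. Put

$$
\lambda(r)=\sum_{h\in I(m)}C_{h0}\,e(-h^T(r/m)),\qquad q_r(j)=\overline m^{-1/2}e(-j^T(r/m)).
$$

Let $\Lambda=\operatorname{diag}\{\lambda(r)\}$, let $Q$ have columns $q_r$, and let $F$ contain one index from each set $\{r,r'\}$.

**Proposition 2.** *Let $C$ be constructed by option (a) or (b).*

1. *$Q$ is unitary, and $C=Q\Lambda Q^*=\sum_{r\in F}\lambda(r)R_r$. Here the matrices $R_r=\sum_{s\in\{r,r'\}}q_sq_s^*$, $r\in F$, are real, symmetric, mutually orthogonal projections.*
2. *If $Z\sim N(0,I)$ and $Q^*Z=S+iT$ with $S$ and $T$ real, then $S$ and $T$ are independent zero mean Gaussian vectors with covariance matrices $(I+J)/2$ and $(I-J)/2$.*

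## 4. THE SIMULATION PROCEDURE

Assume the hypotheses of Proposition 1. Choose $m$ with $m[l]\ge\max\{u_0,\,2n[l]-1\}$ for every $l$, and follow option (a) or (b). Wood and Chan's procedure computes $\Lambda$, draws $S$ and $T$ with the distributions in Proposition 2, and forms

$$
Y=Q\Lambda^{1/2}(S+iT).
$$

By Proposition 1, all the $\lambda(r)$ are positive. By Proposition 2,

$$
Q\Lambda^{1/2}Q^*=\sum_{r\in F}\lambda(r)^{1/2}R_r
$$

is a real symmetric square root of $C$. Hence $Y\sim N(0,C)$. For $j,k\in I(n)$ the lag $j-k$ is not far, so $C_{jk}=\gamma((j-k)/n)$. The subvector $\{Y_j:j\in I(n)\}$ therefore has exactly the distribution required on the grid (1.1).

## 5. PROOFS

**Proof of Proposition 1:** Any lag $h\equiv j-k$ other than $\delta(j,k)$ differs from $\delta(j,k)$ by at least $m[l]$ in some coordinate $l$, and so is far by (3.1). Thus, by (3.2), $C_{jk}$ is the series $\sum_{h\equiv j-k}a(h)$ with some far terms deleted.

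Let $t$ be uniformly distributed on $\{r/m:r\in I(m)\}$. Summing a geometric progression in each coordinate gives

$$
E\,e(h^Tt)=\begin{cases}1&\text{if }h\equiv0,\\0&\text{otherwise.}\end{cases} \tag{5.1}
$$

Put

$$
W=\Big|\sum_{j\in I(m)} x_j\,e(j^Tt)\Big|^2=\sum_{j,k}x_jx_k\,e((j-k)^Tt).
$$

Applying (5.1) term by term, as absolute convergence allows, we obtain

$$
\begin{aligned}
\eta\|x\|^2=\eta\,EW\le E\{f(t)W\}
&=\sum_{j,k}x_jx_k\sum_{h\equiv j-k}a(h)\\
&\le x^TCx+\sum_{h\ \mathrm{far}}|a(h)|\sum_{j,k:\ j-k\equiv h}\frac{x_j^2+x_k^2}{2}\\
&=x^TCx+\tau(m)\|x\|^2.
\end{aligned}
$$

The second line bounds the deleted terms. The third holds because, for fixed $h$, each $j$ and each $k$ occurs in exactly one pair with $j-k\equiv h$. This proves (3.3).

The series for $f$ converges uniformly, so $f$ is continuous and $\eta>0$. It remains to choose $u_0$ so that the sum of $|a(h)|$ over $\max_l|h[l]|\ge u_0/2$ is less than $\eta$, which is possible by summability. □

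**Proof of Proposition 2:** First, $C_{jk}$ depends only on the congruence class of $j-k$. Indeed, by (3.1), two congruent values of $\delta$ can differ only in the signs of components equal to $\pm m[l]/2$. Under (a), $\gamma$ is even in those coordinates. Under (b), the presence of such a component makes both entries zero.

By (5.1), $Q$ is unitary. Using the symmetry of $C$ and substituting $h\equiv k-j$ gives

$$
(Cq_r)(j)=q_r(j)\sum_k C_{kj}\,e(-(k-j)^T(r/m))=\lambda(r)q_r(j),
$$

so $C=Q\Lambda Q^*$. Since $C$ is real and symmetric and $q_{r'}=\overline{q_r}$, the eigenvalue $\lambda(r)$ is real and equals $\lambda(r')$. Grouping $r$ with $r'$ gives the second representation of $C$. The $R_r$ are mutually orthogonal Hermitian projections because the $q_s$ are orthonormal. They are real because conjugation permutes their summands.

For part 2, put $V=Q^*Z$. Then $E(VV^*)=I$ and $E(VV^T)=Q^*\overline Q=J$. Taking real and imaginary parts of the sum and difference of these identities gives

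$$
E(SS^T)=(I+J)/2,\qquad E(TT^T)=(I-J)/2,\qquad E(ST^T)=0.
$$

The vectors $S$ and $T$ are jointly Gaussian with mean zero, so they are independent. □
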